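# Naive Algorithmic Collusion: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms that see only their own rewards can still learn to prefer high prices. Douglas, Provost and Sundararajan classify this behavior for bandit learners in a repeated Prisoner's Dilemma. Collusion *never* emerges under constant epsilon-greedy or convergent persistently random play, *sometimes* emerges under standard greedy-in-the-limit algorithms, and *always* emerges under symmetric deterministic play, including upper confidence bound (UCB) algorithms. We give a short, elementary proof of this classification. The epsilon-greedy result reduces to the observation that collusion would itself make both policies converge. The UCB result reduces to one convex combination. Two examples show that stronger readings of the original statements are false: UCB agents can fail to collude if they split at a later tie, and epsilon-greedy agents need not learn to compete.

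## 1 Introduction

Many sellers now leave their prices to learning algorithms (Chen et al., 2016), and in simulations such algorithms can settle above the competitive level (Calvano et al., 2020). Douglas, Provost and Sundararajan (2024), henceforth DPS, ask whether this can happen when neither algorithm knows that it has a rival. Their main theorem says that the answer is never, sometimes or always, according to how the algorithms randomize.

This paper asks how little is needed to prove that theorem. DPS set up a Markov chain of outcome counts and a change to "synchronicity" coordinates. They then use a four-regime analysis of epsilon-greedy play, monotonicity lemmas, and a case analysis of UCB followed by an optimization over sample counts. We need none of these. Our only outside tools are the strong law of large numbers for independent trials and, for one quantitative bound, Hoeffding's inequality.

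The theorem consists of the following statements. DPS's numbering refers to their February 2026 version.

| Collusion | Algorithms | In DPS | Here |
|---|---|---|---|
| Never | Convergent persistently random; constant epsilon-greedy | Propositions 3 and 2 | Proposition 1 |
| Sometimes | Explore-then-commit; decaying epsilon | Section 5, Proposition 4(a) | Proposition 2 |
| Always | Symmetric deterministic | Proposition 6 | Proposition 3 |
| Always | UCB | Proposition 7 | Proposition 4 |

We do not treat DPS's Propositions 4(b) and 5, which are approximations without error bounds, or their covariance criterion, which we do not need.

Two of the statements require care. First, DPS allow UCB agents to break ties arbitrarily, but their argument considers only the tie in the first round. With arbitrary tie-breaking in every round, the claim is false for some parameters (Example 1). We prove it for all parameters when later ties are broken alike, and for almost all parameters with no restriction on tie-breaking. Second, DPS's formal statement that epsilon-greedy agents never learn to collude is true, and we prove it in full. Their accompanying claim that these agents always learn to compete is false (Example 2).

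Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 to 6 take the three classes of algorithms in turn, and Section 7 discusses the results. The entire proof is in Appendix 8.2, which does not depend on the examples in Appendix 8.1.

## 2 Related Work

The classification is due to DPS, and theirs is the only earlier proof of it that we know. Hansen et al. (2021) had already shown that independent UCB algorithms can run correlated experiments and so reach supracompetitive prices. The idea that identical deterministic learners move in lockstep comes from these two papers. From DPS we also take the reduction of the first two UCB rounds to two symmetric positions, and the computation of limiting value estimates under convergent policies.

Studying a learning process on the event that it converges is a standard device in learning in games (see, for example, Fudenberg and Kreps, 1993). That a learner who stops experimenting can keep a mistaken ranking forever goes back at least to Rothschild (1974). Our contribution is to use the first device to remove the epsilon-greedy dynamics from the proof, to shorten the UCB and explore-then-commit arguments, and to give the two examples.

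Other work rules out collusion for learners that avoid actions which would have done badly over the whole past. Bichler et al. (2024) treat mean-based algorithms, and Nisan and Zerah (2026) treat the larger class of domination-avoiding algorithms. The learners studied here average each action only over the rounds in which they chose it, so those results do not give the classification.

For memoryless Q-learning, Banchio and Mantegazza (2022) find "spontaneous coupling" in a continuous-time approximation. Xu and Zhao (2024) show that, at a fixed learning rate, only the competitive state is stochastically stable as exploration vanishes. Example 2 exhibits an effect like spontaneous coupling for sample averages, in the exact discrete process with a fixed exploration rate.

## 3 Setting

### 3.1 The Prisoner's Dilemma

In each round $t=1,2,\dots$, two agents simultaneously choose a high price $H$ or a low price $L$. The rewards are as follows, with $1>\beta>\gamma>0$.

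| | $H$ | $L$ |
|---|---|---|
| $H$ | $(\beta,\beta)$ | $(0,1)$ |
| $L$ | $(1,0)$ | $(\gamma,\gamma)$ |

### 3.2 Bandit Learning

An agent's *history* is the list of its own past actions and rewards. Its *value estimate* $V_{i,a}(t)$ is its average reward over those of the first $t$ rounds in which it played $a$, or $0$ if there are none. An action with the largest estimate is *greedy*. Note that $V_{i,L}\ge\gamma$ once agent $i$ has tried $L$.

An algorithm maps the history of agent $i$ to the probability $p_{i,t}$ of playing $H$ in round $t$. The agents randomize independently. We may therefore take independent uniform variables $U_{i,t}$ on $[0,1)$ and let agent $i$ play $H$ exactly when $U_{i,t}<p_{i,t}$.

### 3.3 Defining Collusion

Following DPS, the agents **learn to collude** if $V_{i,H}(t)>V_{i,L}(t)$ for both $i$ and all sufficiently large $t$. They **learn to compete** if $V_{i,H}(t)<V_{i,L}(t)$ for both $i$ and all sufficiently large $t$. A path of play may do neither.

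## 4 Persistently Random Algorithms

An agent is *persistently random* if its probabilities $p_{i,t}$ stay bounded away from $0$ and $1$. The standard example is *epsilon-greedy* with a constant $\epsilon_i\in(0,1]$. This agent chooses uniformly at random with probability $\epsilon_i$ and otherwise plays a greedy action.

**Proposition 1 (Never).**

*(a) Let both agents be persistently random. Almost surely, if $p_{1,t}$ and $p_{2,t}$ both converge, then the agents learn to compete. The limits may depend on the path.*

*(b) For any $\epsilon_1,\epsilon_2\in(0,1]$, epsilon-greedy agents learn to collude with probability zero.*

When the policies converge, both actions are tested against the same mixture, and the dominant action scores higher. Because (a) holds path by path, it applies to any path on which epsilon-greedy agents collude, and this gives (b). The proof is in Appendix 8.2.1.

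## 5 Greedy-in-the-Limit Algorithms

*Explore-then-commit* (ETC) agents choose uniformly at random for $t^*\ge1$ rounds and then play greedily. Our results hold whether they keep the action that is greedy after round $t^*$ or recompute it each round. Under *decaying epsilon*, agent $i$ is epsilon-greedy with exploration probability $\eta_i^{\,t-1}$ in round $t$, where $\eta_i\in(0,1)$.

**Proposition 2 (Sometimes).**

*(a) Two ETC agents with the same $t^*$, or two decaying-epsilon agents, learn to collude with positive probability and learn to compete with positive probability.*

*(b) The probability that both ETC agents value $H$ above $L$ after round $t^*$ is at most*
$$2\exp\!\big(-(1-\beta+\gamma)^2\,t^*/32\big).$$

With positive probability exploration ends early, and the opening rounds then decide the outcome. The proof is in Appendix 8.2.2.

## 6 Deterministic Algorithms

An algorithm is *deterministic* if it prescribes a single action after every history. DPS assume that each action is eventually tried. We need this only for $H$.

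**Proposition 3 (Always, under symmetry).** *If both agents use the same deterministic algorithm and $H$ is played at some time, then they learn to collude.*

The proof, in Appendix 8.2.3, is the lockstep argument of DPS without its auxiliary lemmas.

A *UCB* agent with parameter $\delta\in(0,1)$ plays an action with the largest index
$$I_a=V_a+\frac{c}{\sqrt{N_a}},\qquad c=\sqrt{2\log(1/\delta)},$$
where $N_a$ counts its plays of $a$, and $I_a=+\infty$ if $N_a=0$. The two indices are tied in round 1. We call a tie in any subsequent round a *later tie*.

**Proposition 4 (Always, under UCB).** *Let both agents use UCB with the same $\delta<e^{-\gamma^2/2}$, that is, with $c>\gamma$. They may break the first-round tie in any way.*

*(a) On every path on which they never break a later tie differently, they learn to collude and eventually play only $(H,H)$.*

*(b) For $(\beta,\gamma,c)$ outside a countable union of planes, no later tie occurs. For these parameters the conclusion of (a) holds under arbitrary random or asymmetric tie-breaking.*

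After two rounds the agents are in lockstep. From then on the index of $H$ is at least $\min\{\beta,c\}$, while repeated play of $L$ would drive its index down to $\gamma$. The proof is in Appendix 8.2.4.

The bound on $\delta$ is sharp. If $c\le\gamma$ and the agents choose differently in round 1, then $I_H=c\le\gamma<I_L$ forever after round 2, and they learn to compete.

## 7 Discussion

Each part of the proof identifies what an action is tested against. Under convergent random policies, both actions face the same mixture and dominance decides. In lockstep, each action faces itself and the comparison $\beta>\gamma$ decides. This is the mechanism that DPS call synchronicity, but the proof never has to follow its evolution.

### 7.1 Policy implications

**Failing to learn collusion does not ensure low prices.** In Example 2, with positive probability, epsilon-greedy agents both charge the high price in at least 90% of rounds in the long run. A guarantee about limiting value estimates is therefore not a guarantee about prices.

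### 7.2 Future work

**When do epsilon-greedy agents learn to compete?** Example 2 takes $\beta$ very close to $1$. We do not know exactly which parameters $(\beta,\gamma,\epsilon_1,\epsilon_2)$ lead to competition almost surely.

## 8 Appendix

### 8.1 Additional Examples

These examples are not part of the proof. They show that the condition on ties in Proposition 4(a) cannot be dropped, and that Proposition 1(b) cannot be strengthened to almost sure competition.

#### 8.1.1 Example 1: UCB agents that split at a later tie

Take $\gamma=3/5$, any $\beta\in(3/5,1)$, and $c=5/6>\gamma$. Let agent 1 break ties toward $H$ and agent 2 toward $L$. The first two outcomes are $(H,L)$ and $(L,H)$. Both agents then have $I_H=5/6$ and play $L$. After $n$ plays of $L$ in total,
$$I_L=\frac35+\frac{2}{5n}+\frac{5}{6\sqrt n}.$$
This decreases strictly and equals $5/6$ at $n=16$, so round 18 is a tie with outcome $(H,L)$.

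Agent 1 now has $V_H=0$ and $I_H=5/(6\sqrt2)<3/5$. Its index for $L$ always exceeds $3/5$, so it never plays $H$ again, and the agents do not learn to collude. If ties are instead broken by independent fair coins, the same failure has probability at least $1/4$.

#### 8.1.2 Example 2: Epsilon-greedy agents that do not learn to compete

Take $\epsilon_1=\epsilon_2=0.01$, $\gamma=1/2$ and $\beta=1-10^{-5}$, with ties between estimates broken toward $L$. Let $s_1,s_2,s_3,s_4$ count the outcomes $(H,H),(H,L),(L,H),(L,L)$ in the first $t$ rounds.

We show that, with positive probability, $s_1\ge0.9t$ for all large $t$. On almost every path where the agents learn to compete, the strong law gives $s_1/t\to0.005^2$. So they fail to learn to compete with positive probability.

**The event.** In each round, give each agent an independent instruction: play $H$ (probability $0.005$), play $L$ (probability $0.005$), or be greedy. Call a round *quiet* if both are told to be greedy. Among the $u$ rounds after a fixed time $t_0$, let $E_u$ count those that are not quiet, and let $B_u$ count those in which both are told to play $L$.

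Almost surely $E_u/u\to0.0199$ and $B_u/u\to2.5\cdot10^{-5}$. Hence there is a constant $K$, independent of $t_0$, such that with positive probability
$$E_u\le0.02u+K\quad\text{and}\quad B_u\ge2\cdot10^{-5}u-K\qquad\text{for all }u\ge0.$$
Choose $t_0\ge\max\{100,50K\}$ divisible by 20. Require also that the first $t_0$ rounds consist of $t_0/20$ outcomes $(L,L)$, with the rest $(H,H)$. This requirement has positive probability and is independent of the later instructions. On the combined event, at every time $t=t_0+u$,
$$E_u\le0.02t,\qquad s_4\ge2\cdot10^{-5}t,\qquad\text{and so}\qquad\gamma s_4>(1-\beta)s_1.$$

**Mismatches correct themselves.** Clearing denominators shows that $V_{1,H}-V_{1,L}$ has the sign of
$$F_1=(\beta-\gamma)s_1s_4-s_2s_3-(1-\beta)s_1s_3-\gamma s_2s_4.$$
The corresponding quantity $F_2$ for agent 2 is obtained by exchanging $s_2$ and $s_3$. Thus
$$F_1-F_2=(s_3-s_2)\big(\gamma s_4-(1-\beta)s_1\big).$$
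After $t_0$, a quiet $(H,L)$ round requires $F_1>0\ge F_2$, hence $s_3>s_2$. It therefore lowers $|s_2-s_3|$ by one, and by symmetry so does a quiet $(L,H)$ round.

The quantity $|s_2-s_3|$ is zero at $t_0$ and can rise, by one, only in a round that is not quiet. So there are at most $E_u$ quiet mismatches. Let $G_t$ be $t_0/20$ plus the number of quiet $(L,L)$ rounds in $(t_0,t]$. Then
$$s_2+s_3\le0.04t,\qquad s_1\ge0.96t-G_t,\qquad s_4\ge G_t.$$

**Low prices stay rare.** We show by induction that $G_t\le t/20+1$, which gives $s_1\ge0.91t-1\ge0.9t$. The bound holds at $t_0$. If $G_t<t/20$, it clearly holds at $t+1$. Otherwise $s_4\ge0.05t$ and, by the induction hypothesis, $s_1\ge0.9t$. For both agents,
$$V_{i,H}\ge\beta\cdot\frac{0.9}{0.94}>0.95,\qquad V_{i,L}\le\frac12+\frac12\cdot\frac{0.04}{0.09}<0.73.$$
Both greedy actions are then $H$, so $G_{t+1}=G_t$, and the induction is complete. ∎

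### 8.2 Proofs

#### 8.2.1 Proof of Proposition 1

(a) By the strong law of large numbers, outside a single null set, the pairs $(U_{1,t},U_{2,t})$ visit $[0,x)\times[0,y)$ with limiting frequency $xy$ for all rational $x,y\in[0,1]$. Fix a path outside this null set on which $p_{i,t}\to p_i$ for both $i$. Persistent randomness gives $0<p_i<1$.

Take rationals $x<p_1<x'$ and $y<p_2<y'$ in $[0,1]$. From some round on, the outcome is $(H,H)$ whenever the pair lies in $[0,x)\times[0,y)$, and only when it lies in $[0,x')\times[0,y')$. So $(H,H)$ has limiting frequency $p_1p_2$. The same squeeze in one coordinate shows that agent $i$ plays $H$ with limiting frequency $p_i$.

The opponent $j$ therefore plays $H$ in a limiting share $p_1p_2/p_i=p_j$ of agent $i$'s $H$ rounds, and in a limiting share $(p_j-p_1p_2)/(1-p_i)=p_j$ of its $L$ rounds. Hence
$$\lim V_{i,H}=\beta p_j<p_j+\gamma(1-p_j)=\lim V_{i,L}.$$

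(b) Epsilon-greedy agents are persistently random. On a path where they learn to collude, $p_{i,t}=1-\epsilon_i/2$ for all large $t$. Unless the path lies in the null set, (a) says that they also learn to compete, which is impossible. ∎

#### 8.2.2 Proof of Proposition 2

(a) For decaying epsilon, put $t^*=2$. For either algorithm, every sequence of $t^*$ opening outcomes has positive probability. Given the opening, the probability that neither agent explores again is $1$ for ETC and $\prod_{s\ge2}(1-\eta_1^s)(1-\eta_2^s)>0$ for decaying epsilon. Suppose that neither does.

If the opening contains $(H,H)$ and no mismatched outcome, both agents have $V_H=\beta>\gamma\ge V_L$. Greedy play is then $(H,H)$, which preserves these relations. If the opening contains no $(H,H)$ and each agent has tried $L$, both have $V_H=0<\gamma\le V_L$. Greedy play is then $(L,L)$, which preserves these relations.

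(b) We use Hoeffding's inequality (1963): a sum of $N$ independent variables, each with mean $-\mu<0$ and values in an interval of length $1$, is nonnegative with probability at most $e^{-2N\mu^2}$.

During exploration, $H$ has mean reward $\beta/2$ and $L$ has mean reward $(1+\gamma)/2$. Let $\theta=(1+\beta+\gamma)/4$ be their midpoint. With $a_t$ and $r_t$ denoting the action and reward of agent 1, put
$$X=\sum_{t\le t^*}\mathbf 1\{a_t=H\}(r_t-\theta),\qquad Y=\sum_{t\le t^*}\mathbf 1\{a_t=L\}(\theta-r_t).$$
Each sum satisfies Hoeffding's hypotheses with $\mu=(1-\beta+\gamma)/8$. If $X<0$ and $Y<0$, then $V_{1,H}<\theta<V_{1,L}$. The probability in question is thus at most $\Pr(X\ge0)+\Pr(Y\ge0)\le2e^{-2t^*\mu^2}$. ∎

#### 8.2.3 Proof of Proposition 3

The agents start with equal histories. Equal histories produce equal actions, and equal actions earn equal rewards, so the histories remain equal. Every $H$ therefore pays $\beta$ and every $L$ pays $\gamma$. From the first play of $H$ onward, both agents have $V_H=\beta>\gamma\ge V_L$. ∎

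#### 8.2.4 Proof of Proposition 4

(a) Each agent tries both actions in the first two rounds. Put $k=0$ if the agents match in both rounds and $k=1$ if they mismatch in both. In either case they then have equal counts and equal estimates.

As long as no later tie is broken differently, they go on choosing the same action and earning the same reward: $\beta$ for $H$ and $\gamma$ for $L$. After $m\ge1$ plays of $H$ and $n\ge1$ plays of $L$, their indices are
$$I_H=\beta\Big(1-\frac km\Big)+\frac c{\sqrt m},\qquad I_L=\gamma+\frac{k(1-\gamma)}n+\frac c{\sqrt n}.\tag{1}$$
For every $m$,
$$I_H\ \ge\ \Big(1-\frac1m\Big)\beta+\frac1m\,c\ \ge\ \min\{\beta,c\}\ >\ \gamma,$$
whereas $I_L\to\gamma$ as $n\to\infty$. So $L$ is played only finitely often. After its last play, $V_L$ and $I_L$ are constant and $I_L\le I_H\to\beta$. Thus $V_L<I_L\le\beta$, while $V_H\to\beta$. Hence $V_H>V_L$ for all large $t$.

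(b) Round 2 has no tie, and (1) holds from the end of round 2 up to the first later tie. Such a tie therefore requires $I_H=I_L$ in (1) for one of countably many triples $(k,m,n)$. Each of these equations is affine in $(\beta,\gamma,c)$. None is an identity: for $k=0$ the coefficient of $\beta$ is nonzero, and for $k=1$ the constant term is nonzero. Each solution set is therefore a plane or empty. ∎
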